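# A One-Report Proof of the Error Bound for Multi-Dimensional Analytical Queries under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The HIO mechanism of Wang et al. (SIGMOD 2019) answers SUM queries with range predicates under $\epsilon$-local differential privacy. Its main theorem states that the estimate is unbiased, with squared error $O(n\Delta^2\log^{d+d_q}m/\epsilon^2)$. Here $n$ users hold $d$ private dimensions of size $m$, the query constrains $d_q$ of them, the public measures are at most $\Delta$ in absolute value, $\epsilon\le1$, and $d$ and the fan-out are fixed.

We give a short, self-contained proof. It examines a single report and uses one orthogonality relation and one application of Cauchy–Schwarz. It covers every integer hash range $2\le g\le e^\epsilon+1$ and every hash family with collision probability exactly $1/g$.

We also settle the explicit constant. As printed, it is false for the original estimator. It becomes true when doubled, and no smaller factor works for all these parameters. It holds as printed if the server applies different coefficients to the same reports.

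## 1 INTRODUCTION

A service that collects data under local differential privacy (LDP) sees only a randomized report from each user. It may still wish to total a quantity that it knows, such as a bill, over the users whose private attributes lie in given ranges. Wang et al. [12] call these *multi-dimensional analytical (MDA) queries*.

**Example 1.1.** *A phone company knows each customer's bill, while age and commuting distance are private. It asks:*

SELECT SUM(Bill) FROM $T$ WHERE Age $\in[25,44]$ AND Commute $\in[10,30]$.

Their principal mechanism, HIO, builds a $b$-ary hierarchy of height $h=\log_b m$ on each dimension. Every user reports her cell on one random level of the product hierarchy. Theorem 9 of [12] states that HIO is $\epsilon$-LDP and unbiased, with expected squared error at most

$$
B=\big(2(b-1)(h+1)\big)^{d_q}(h+1)^d\,M_T^2\,\kappa,
\qquad
\kappa=\frac{e^{2\epsilon}+1}{(e^\epsilon-1)^2},
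\tag{1}
$$

where $M_T^2$ is the sum of the squared measures.

**Challenges.** The proof in [12] works one sub-query at a time. It imports the variance of a frequency oracle, extends it to weighted users, extends it again to sampled users, and adds the results. Sub-queries share their users, so the last step needs covariances. Within a level these are asserted to vanish, which a universal hash family does not ensure (Example 3.1). Across levels they are not discussed.

**Overview of the proof.** We sum over users, who are independent. One user's contribution is a scaled coordinate of a vector $w\in\mathbb R^g$. Universality of the hash says that $w$ is a sum of vectors that are orthogonal in expectation, which gives $\mathbf E\|w\|^2$. Cauchy–Schwarz bounds the one coordinate that the user favors. It then remains to average over levels and count intervals.

**Contributions.** Assume that the hash range is an integer $2\le g\le e^\epsilon+1$ and that distinct cells collide with probability $1/g$. Without quoting any lemma, we prove the following.

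- The unmodified HIO mechanism is $\epsilon$-LDP and unbiased, with error at most $2B$. This gives the asymptotic bound of [12].
- The bound $B$ itself is false for the unmodified estimator, even with fully random hashing and $g=e^\epsilon+1$. Over the stated parameters, the factor 2 is the best possible. The one-dimensional Theorem 7 of [12] does contain this factor.
- The bound $B$ holds for the unmodified encoder if the server uses signed coefficients. The same argument proves this.

**Organization.** Section 2 fixes the model and the mechanism. Section 3 contains the probabilistic part of the argument. Section 4 treats one dimension, and Section 5 gives the main theorem. Sections 6 and 7 cover extensions and earlier work. The complete proof is in Appendix A, and the counterexample is in Appendix B.

## 2 PRELIMINARIES

### 2.1 Multi-Dimensional Model and Queries

Write $[m]=\{1,\dots,m\}$, where $m=b^h$ for integers $b\ge2$ and $h\ge1$. A table $T$ has $n$ users. User $t$ has a private point $x_t\in[m]^d$ and a public measure $t[M]\in\mathbb R$. Let $M_T^2=\sum_t t[M]^2$.

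A query specifies a box $R=[l_1,r_1]\times\dots\times[l_d,r_d]$. It constrains $d_q$ dimensions and has the range $[m]$ on the others. Its answer is

$$q=\sum_{t\in T}t[M]\,\mathbf 1[x_t\in R].$$

The error of an estimate $\bar{\mathbf P}(q)$ is $\mathrm{Err}(\bar{\mathbf P}(q))=\mathbf E[(\bar{\mathbf P}(q)-q)^2]$.

In asymptotic statements, $\Delta$ is an upper bound on every $|t[M]|$. The definition $\Delta=\max(M)-\min(M)$ in [12] gives such a bound when $\min(M)\le0\le\max(M)$. Some convention of this kind is necessary, since a nonzero constant measure has range zero and positive error.

### 2.2 Local Differential Privacy

**Definition 1 (LDP).** *An encoder $\mathcal A$ is $\epsilon$-LDP if $\Pr[\mathcal A(x)\in O]\le e^\epsilon\Pr[\mathcal A(x')\in O]$ for all points $x,x'$ and all sets $O$ of reports.*

Throughout, $\epsilon>0$, and different users run the encoder with independent randomness.

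### 2.3 The HIO Mechanism

For $0\le j\le h$, split $[m]$ into $b^j$ equal intervals. Together these intervals form a $b$-ary tree, the *hierarchy*. Choosing one depth for each dimension partitions $[m]^d$ into boxes. We call such a partition a *level* and its boxes *cells*. There are $k=(h+1)^d$ levels.

A cell is encoded by local hashing [11]. The random hash function $H$ maps the cells of a level to $[g]$, for an integer $g\ge2$, and satisfies

$$\Pr[H(u)=H(v)]=1/g\qquad\text{for }u\ne v. \tag{2}$$

This is the form of universality used in Appendix A of [12]. That paper takes $g=e^\epsilon+1$. Our main theorem covers this value when it is an integer, and its integer part otherwise.

> **Client side** (encoder $\mathcal A_{\mathsf{HIO}}$).
>
> 1. Choose one of the $k$ levels uniformly and call it $L$. Let $c$ be the cell of $L$ containing $x_t$.
> 2. Draw $H:L\to[g]$ satisfying (2), without regard to $x_t$.
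> 3. Draw $y\in[g]$ as follows, and send $(L,H,y)$:
> $$\Pr[y=z\mid L,H]=\frac{1+(e^\epsilon-1)\mathbf 1[z=H(c)]}{e^\epsilon+g-1}. \tag{3}$$
>
> **Server side** (given a coefficient $a(u)$ for each cell $u$).
>
> 1. For the report $(L,H,y)$ of each user $t$, compute
> $$Z_t=\frac1\beta\sum_{u\in L}a(u)\Big(\mathbf 1[H(u)=y]-\frac1g\Big),\qquad \beta=\frac{(e^\epsilon-1)(1-1/g)}{e^\epsilon+g-1}. \tag{4}$$
> 2. Output $\bar{\mathbf P}_a(q)=\sum_t t[M]\cdot kZ_t$.
>
> **Algorithm 1: HIO, written as a sum over users**

The server of [12] splits each range into disjoint intervals of the hierarchy, whose products tile $R$. Its estimator $\bar{\mathbf P}_{\mathsf{HIO}}$ is $\bar{\mathbf P}_a$ with $a=1$ on these tiles and $a=0$ elsewhere.

This is only a change in the order of summation. In [12], formula (37) sums $(\mathbf 1[H(u)=y]-1/g)/\beta$ over users, and (8) weights each term by $t[M]$. Formula (24) keeps the users who chose the level of $u$ and multiplies by $k$, and (25) sums over the tiles $u$.

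## 3 WEIGHTED SUMS FROM ONE REPORT

### 3.1 One User on a Fixed Level

We first explain why we do not add up the variances of individual cells.

**Example 3.1.** *Let $e^\epsilon=2$ and $g=3$. Identify three cells, and the hash values, with $\mathbb F_3$. A uniformly random affine map $H$ satisfies (2). If the user holds $0$, the events $H(1)=y$ and $H(2)=y$ each have probability $1/3$. Both occur exactly when $H$ is constant and $y=H(0)$, which has probability $1/6>1/9$. The two frequency estimates are therefore positively correlated, and the additivity claimed in Proposition 4 of [12] fails for this family.*

The next lemma treats the whole sum (4) at once. Define

$$K_g(\epsilon)=\frac{(e^\epsilon+g-1)\big(e^\epsilon+\frac1{g-1}\big)}{(e^\epsilon-1)^2}.$$

**Lemma 2 (One Report).** *Assume (2). Condition on user $t$ choosing level $L$, and let $c$ be her cell. For any real coefficients $a$,*

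$$\mathbf E[Z_t]=a(c),\qquad \mathbf E[Z_t^2]\le K_g(\epsilon)\sum_{u\in L}a(u)^2 .$$

*Equality holds if $g=2$. If $2\le g\le e^\epsilon+1$, then $K_g(\epsilon)\le2\kappa$.*

### 3.2 Many Users on Random Levels

Call $a$ an *expansion* of $R$ if

$$\sum_{u\ni x}a(u)=\mathbf 1[x\in R]\qquad\text{for every point }x, \tag{5}$$

where $u$ runs over the cells of all levels. Write $\|a\|^2=\sum_u a(u)^2$.

**Proposition 3 (Error of an Expansion).** *Assume (2). If $a$ is an expansion of $R$, then $\bar{\mathbf P}_a(q)$ is unbiased and*

$$\mathrm{Err}(\bar{\mathbf P}_a(q))\le k\,K_g(\epsilon)\,\|a\|^2M_T^2 .$$

*The same holds if the levels are any $k$ partitions of the domain, with each cell labeled by its level.*

## 4 RANGES ON ONE PRIVATE DIMENSION

It remains to find expansions of small norm. We use two for a range $[l,r]\subseteq[m]$.

**Disjoint expansion.** Put $a(I)=1$ if $I$ is maximal among the intervals of the hierarchy contained in $[l,r]$, and $a(I)=0$ otherwise. This is the standard decomposition used by HIO.

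**Signed expansion.** Let $\theta(I)=|I\cap[l,r]|/|I|$. Put $a([m])=\theta([m])$, and $a(I)=\theta(I)-\theta(J)$ when $J$ is the parent of $I$. This is a $b$-ary form of the Haar expansion [4, 13]. We need it only to reach the constant printed in (1).

**Lemma 4 (1D Expansions).** *Both rules give expansions of $[l,r]$, and both have $\|a\|^2=1$ when $[l,r]=[m]$. In general, i) the disjoint expansion has $\|a\|^2\le2(b-1)h$, and ii) the signed expansion has $\|a\|^2\le1+bh/2$.*

**Example 4.1.** *Take $b=2$, $m=4$ and the range $[2,4]$. The disjoint expansion uses $[2,2]$ and $[3,4]$, so $\|a\|^2=2$. The signed expansion puts $\frac34,-\frac14,\frac14,-\frac12,\frac12$ on $[1,4],[1,2],[3,4],[1,1],[2,2]$, so $\|a\|^2=\frac{19}{16}$.*

## 5 MULTIPLE PRIVATE DIMENSIONS

### 5.1 The Main Theorem

Given expansions $a_i$ of the ranges $[l_i,r_i]$, set

$$a(I_1\times\dots\times I_d)=a_1(I_1)\cdots a_d(I_d). \tag{6}$$

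The disjoint expansions give $\bar{\mathbf P}_{\mathsf{HIO}}$. Let $\bar{\mathbf P}_{\pm}$ be the estimator given by the signed expansions. When $d_q=0$ the answer is public, and we let $\bar{\mathbf P}_\pm$ return it exactly.

**Theorem 5 (HIO).** *Let $g$ be an integer with $2\le g\le e^\epsilon+1$, assume (2), and let $B$ be as in (1).*

*i) $\mathcal A_{\mathsf{HIO}}$ is $\epsilon$-LDP.*

*ii) $\bar{\mathbf P}_{\mathsf{HIO}}(q)$ is unbiased, and*

$$\mathrm{Err}(\bar{\mathbf P}_{\mathsf{HIO}}(q))\le2\big(2(b-1)h\big)^{d_q}(h+1)^dM_T^2\,\kappa\le2B .$$

*iii) $\bar{\mathbf P}_{\pm}(q)$, computed from the same reports, is unbiased, and $\mathrm{Err}(\bar{\mathbf P}_{\pm}(q))\le B$.*

*If $\epsilon\le1$, $|t[M]|\le\Delta$ for all $t$, and $b,d$ are fixed, then both errors are $O(n\Delta^2\log^{d+d_q}m/\epsilon^2)$.*

### 5.2 The Factor of Two

Part ii) differs from the printed statement of [12], and the difference cannot be avoided.

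**Proposition 6 (The Printed Constant).** *Let $d=d_q=1$, and let $H$ be a uniformly random function.*

*i) For $b=5$, $m=625$, $e^\epsilon=2$ and $g=3$, some table and query have $\mathrm{Err}(\bar{\mathbf P}_{\mathsf{HIO}}(q))=1.08\,B>0$.*

*ii) For $g=2$ and any fixed $b$, there are tables and queries with $\mathrm{Err}(\bar{\mathbf P}_{\mathsf{HIO}}(q))/B\to2$ as $h\to\infty$ and $\epsilon\to0$.*

### 5.3 Comparison of the Proofs

The two proofs share the interval count in Lemma 4 i). Table 1 compares their probabilistic parts.

| Step | In [12] | Here |
|---|---|---|
| One frequency estimate | Lemma 3, quoted from [11] | Covered by Lemma 2, proved in full |
| Cells on one level | Zero covariance, asserted in Proposition 4 | Covered by Lemma 2 |
| Measures | Users grouped by measure (Proposition 4) | A scalar on each user's term |
| Sampling a level | Three-term error expansion (Proposition 5) | An average over levels |
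| Cells on different levels | Not discussed | Never occur in the same user's term |

**Table 1: What each proof has to establish**

## 6 EXTENSIONS AND DISCUSSION

Lemma 2 also handles the other mechanisms of [12]. We keep assumption (2) and use disjoint expansions. A report with budget $\epsilon'$ uses an integer $2\le g\le e^{\epsilon'}+1$. If a mechanism omits the root level, we cover $[m]$ by its $b\le2(b-1)h$ children. Budgets of independent reports add because their likelihood ratios multiply.

**One-dimensional HIO.** Theorem 7 of [12] samples among $k=h$ levels. Proposition 3 gives the bound $4(b-1)h^2M_T^2\kappa$, exactly as printed there.

**Categorical dimensions.** A categorical dimension has two levels, and a point constraint on it is a single cell. It therefore doubles $k$ and leaves $\|a\|^2$ unchanged. This gives the HIO bound in Corollary 12 of [12].

**Splitting the budget.** In the HI mechanism, a user reports all $k$ levels independently, each with budget $\epsilon/k$. Her contribution is $t[M]$ times the sum of the $k$ variables (4). By Lemma 2 and (5), this sum has mean $\mathbf 1[x_t\in R]$ and variance at most $K_g(\epsilon/k)\|a\|^2$. The error is thus at most $(2(b-1)h)^{d_q}K_g(\epsilon/k)M_T^2$. For $g=2$ this is the bound in Theorem 8 of [12], and for the other permitted $g$ it is at most twice that bound.

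**Split-and-conjunction.** Here a user reports all $dh$ one-dimensional non-root levels independently, each with budget $\epsilon'=\epsilon/(dh)$. The transition matrix of [12] is a Kronecker power of a $2\times2$ matrix whose inverse has first row $(1-1/g,\,-1/g)/\beta$, with $\beta$ evaluated at $\epsilon'$.

A user's contribution is therefore $t[M]$ times a product of $d_q$ independent factors, one for each constrained dimension. Each factor is a sum of $h$ independent variables (4), and its mean is the indicator of that dimension's range. By Lemma 2 the estimate is unbiased, with error at most

$$\big(1+2(b-1)h\,K_g(\epsilon')\big)^{d_q}M_T^2 .$$

For $\epsilon\le1$ and fixed $b,d_q$, this is $O(n\Delta^2d^{2d_q}\log^{3d_q}m/\epsilon^{2d_q})$, the bound in Theorem 11 of [12].

## 7 RELATED WORK

**Range queries under LDP.** The mechanism and the theorem are due to Wang et al. [12], who build on the private hierarchies of Hay et al. [7]. Cormode, Kulkarni and Srivastava [4] also sample levels, mainly in one dimension. Their analysis takes the oracle's variance as given and adds it over intervals.

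The closest arguments to ours concern prefixes in one binary hierarchy. Afzali, Ashtiani and Sabato [1] write the estimator as an average of unbiased per-user terms, as we do, using Hadamard randomized response. Liu, Chang and Hu [9] use unary encoding and fixed groups of users. In both settings a query selects at most one cell per level, so the interaction among cells handled by Lemma 2 does not arise.

**Hashing and frequency oracles.** Local hashing with general $g$ is from [11], and the one-bit case goes back to Bassily and Smith [3]. Reducing a variance bound to one user is standard; see, for example, [6].

For $g=2$, Lemma 2 is the familiar random-sign computation of [2, 3]. For general $g$, our formula for $\mathbf E\|w\|^2$ is the collision computation behind the leftover hash lemma [8] and second-moment sketches [10]. The step we have not seen elsewhere is to combine it with Cauchy–Schwarz on zero-sum vectors. This yields the constant $2\kappa$ at $g=e^\epsilon+1$ for any combination of cells, from (2) alone.

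**Wavelets and factorizations.** Haar expansions were used for private range queries by Xiao, Wang and Gehrke [13], and under LDP in [4]. Those mechanisms perturb wavelet coefficients, whereas $\bar{\mathbf P}_\pm$ changes only the server.

Bounding the error by the norm of the reconstruction coefficients, as in Proposition 3, is the viewpoint of factorization mechanisms [5]. The local mechanism of [5] uses a different randomizer, whose guarantee is quoted with unspecified constants. It does not give a bound for HIO.

## 8 CONCLUSIONS

The accuracy of HIO follows from two moments of a single report and a count of intervals. For hash families with collision probability $1/g$ and integer $2\le g\le e^\epsilon+1$, this proves the theorem of Wang et al. with its constant corrected by a necessary factor of 2. Signed coefficients on the server attain the constant as printed.

## A PROOFS

**Proof of Lemma 2:**
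Put $\rho=1-1/g$ and $N=e^\epsilon+g-1$, so that $\beta=(e^\epsilon-1)\rho/N$. For $z\in[g]$, let $\sigma_z\in\mathbb R^g$ be the $z$-th unit vector with $1/g$ subtracted from every coordinate. Then $\langle\sigma_z,\sigma_{z'}\rangle=\mathbf 1[z=z']-1/g$. Define

$$w=\sum_{u\in L}a(u)\,\sigma_{H(u)} .$$

Its coordinates sum to zero, so $w_z=\langle w,\sigma_z\rangle$. Formula (4) reads $Z_t=w_y/\beta$.

Assumption (2) says that $\mathbf E\langle\sigma_{H(u)},\sigma_{H(v)}\rangle=\rho\,\mathbf 1[u=v]$. Hence

$$\mathbf E[w_{H(c)}]=\rho\,a(c),\qquad \mathbf E\|w\|^2=\rho\sum_{u\in L}a(u)^2. \tag{7}$$

By Cauchy–Schwarz, $w_z^2=\langle w,\sigma_z\rangle^2\le\rho\|w\|^2$ for every $z$. So (3) gives

$$
\mathbf E[w_y\mid H]=\frac{(e^\epsilon-1)\,w_{H(c)}}{N},
$$

$$
\mathbf E[w_y^2\mid H]=\frac{\|w\|^2+(e^\epsilon-1)\,w_{H(c)}^2}{N}\le\frac{1+(e^\epsilon-1)\rho}{N}\,\|w\|^2 .
$$

Average over $H$ using (7), and divide by $\beta$ and $\beta^2$ respectively. We get $\mathbf E[Z_t]=a(c)$ and

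$$\mathbf E[Z_t^2]\le\frac{N\,(e^\epsilon-1+1/\rho)}{(e^\epsilon-1)^2}\sum_{u\in L}a(u)^2=K_g(\epsilon)\sum_{u\in L}a(u)^2 .$$

If $g=2$, then $w_2=-w_1$ and the Cauchy–Schwarz step is an equality.

Finally, with $s=g-1$, the numerator of $K_g(\epsilon)$ is $e^{2\epsilon}+1+e^\epsilon(s+1/s)$. This increases for $s\ge1$ and equals $2(e^{2\epsilon}+1)$ at $s=e^\epsilon$. □

**Proof of Proposition 3:**
Each level has probability $1/k$ and has exactly one cell containing $x_t$. Averaging Lemma 2 over the levels gives

$$\mathbf E[kZ_t]=\sum_{u\ni x_t}a(u)=\mathbf 1[x_t\in R],\qquad \mathbf E[(kZ_t)^2]\le kK_g(\epsilon)\|a\|^2 .$$

So $\bar{\mathbf P}_a(q)$ is unbiased. Since users are independent, its variance is $\sum_t t[M]^2\,\mathbf{Var}[kZ_t]\le kK_g(\epsilon)\|a\|^2M_T^2$. □

**Proof of Lemma 4:**
If $[l,r]=[m]$, both rules put 1 on the root and 0 elsewhere, and all claims hold. Otherwise, call an interval of the hierarchy *cut* if it meets both $[l,r]$ and its complement. A cut interval contains $l$ or $r$ and is not a leaf, so there are at most $2h$ of them.

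i) The maximal intervals partition $[l,r]$, which gives (5). Each has a cut parent, and a cut interval has at most $b-1$ children inside $[l,r]$. So there are at most $2(b-1)h$ maximal intervals.

ii) Along the path from the root to $x$, the coefficients telescope to $\theta(\{x\})=\mathbf 1[x\in[l,r]]$, which gives (5). The children of an uncut interval have coefficient 0. For the $b$ children $I$ of a cut interval $J$, the values $\theta(I)$ lie in $[0,1]$ and have average $\theta(J)$. Therefore

$$\sum_I a(I)^2=\sum_I\theta(I)^2-b\,\theta(J)^2\le b\,\theta(J)\big(1-\theta(J)\big)\le b/4 .$$

The root contributes at most 1, so $\|a\|^2\le1+2h\cdot b/4$. □

**Proof of Theorem 5:**
i) The distribution of $(L,H)$ does not depend on $x_t$. Given $(L,H)$, the probability (3) changes by a factor of at most $e^\epsilon$ when $x_t$ changes.

ii) For the product (6), the sum in (5) factors over the dimensions, and so does $\|a\|^2$. Thus $a$ is an expansion of $R$ with $\|a\|^2=\prod_i\|a_i\|^2$, and unconstrained dimensions contribute the factor 1. Proposition 3 and $K_g(\epsilon)\le2\kappa$ give unbiasedness and

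$$\mathrm{Err}(\bar{\mathbf P}_a(q))\le2\|a\|^2(h+1)^dM_T^2\,\kappa. \tag{8}$$

For the disjoint expansions, $\|a\|^2\le(2(b-1)h)^{d_q}$ by Lemma 4.

iii) If $d_q=0$, the error is zero. Otherwise apply (8) to the signed expansions. Since $1+bh/2\le(b-1)(h+1)$ and $d_q\ge1$, Lemma 4 gives $2\|a\|^2\le(2(b-1)(h+1))^{d_q}$.

The asymptotic form follows from $M_T^2\le n\Delta^2$ and from $\kappa\le(e^2+1)/\epsilon^2$ for $\epsilon\le1$. □

## B THE COUNTEREXAMPLE

**Proof of Proposition 6:**
Let $h\ge2$, take the range $[2,m-1]$, and let every user have $x_t=1$ and $t[M]=1$. The disjoint expansion has $b-2$ intervals at depth 1 and $2(b-1)$ at each greater depth. It therefore has $P=2(b-1)h-b$ intervals in all. Each $kZ_t$ has mean zero, so the error is $M_T^2\,\mathbf E[(kZ_t)^2]$.

i) Here $h=4$, $k=5$, $P=27$, $\beta=1/6$ and $\kappa=5$. No selected interval is the user's own cell. So, given the level and $y$, the hashes of the selected intervals on that level are independent and uniform. The corresponding terms $\mathbf 1[H(u)=y]-1/3$ in (4) are then independent, with mean 0 and variance $2/9$. Hence

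$$\mathbf E[(kZ_t)^2]=kP\cdot36\cdot\tfrac29=1080,\qquad\text{while}\qquad B/M_T^2=40\cdot5\cdot5=1000 .$$

Any other decomposition into disjoint intervals of the hierarchy refines this one. It has a larger $P$ and so a larger error.

ii) For $g=2$, Lemma 2 is an equality, so $\mathbf E[(kZ_t)^2]=kPK_2(\epsilon)$. Thus

$$\frac{\mathrm{Err}(\bar{\mathbf P}_{\mathsf{HIO}}(q))}{B}=\frac{2(b-1)h-b}{2(b-1)(h+1)}\cdot\frac{(e^\epsilon+1)^2}{e^{2\epsilon}+1},$$

which tends to 2 as $h\to\infty$ and $\epsilon\to0$. □
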